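# A Short Proof of the Convergence Rate of Optimal Simulation Allocations under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

We consider how to divide a budget of $n$ simulation replications among finitely many designs so as to minimize the probability of false selection. Outputs may be non-Gaussian and dependent across designs. They are assumed light tailed and nondegenerate, with the relevant exponential tilts interior to the domain of the moment generating function. Xiong, Juneja, and Fu showed that the exactly optimal allocation approaches the asymptotically optimal one, taken to be unique, at rate $O(1/n)$ or $O(1/\sqrt n)$. The first rate holds when a single-variable objective has nonzero one-sided slopes at its minimum, and the second when a slope vanishes but the second derivative does not. We give a short proof based on the Berry–Esseen inequality and an elementary identity for the reciprocal of the rate function. The proof needs neither their non-lattice assumption nor their exclusion of ties.

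---

## 1. Introduction

When simulation is used to pick the best of several designs, the probability of false selection typically decays exponentially in the budget, with an exponent that depends on how the budget is divided. Glynn and Juneja (2004) identified and optimized this exponent for independent designs. Xiong, Juneja, and Fu (n.d.), henceforth XJF, treated dependent designs, such as those simulated with common random numbers. Their analysis culminates in their Theorem 6, which bounds the distance between the allocation that maximizes the exponent and the allocation that is exactly optimal for budget $n$. That theorem is the subject of this paper.

We know of no other proof of it. Later work for independent designs expands the probability of false selection at given sampling ratios (Shi, Peng, and Tuffin 2024) and studies adaptive procedures that target the asymptotically optimal ratios (Li and Wan 2026).

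The proof in XJF uses the Gärtner–Ellis theorem and the strong large deviations theorem of Chaganty and Sethuraman (1993), whose hypotheses are checked through characteristic functions. It also uses monotonicity and limiting properties of the pairwise rate functions, and a perturbation argument that controls each pairwise rate separately. The rates of convergence then come from coupled first- and second-order expansions in the allocation errors, with separate cases for coefficients that vanish or change sign.

Our contributions are the following:

- We replace the perturbation argument and the coupled expansions by one identity, (8) below. It controls all the allocation errors through a single scalar, without any differentiation.

- We prove the required probability estimate directly from the Berry–Esseen inequality. No large deviations theorem and no result of XJF is invoked.

- We use only Assumptions 1 and 2 of XJF. Outputs may be lattice, and any number of designs may receive the same limiting share as the best design. If the asymptotic optimum is not unique, the bounds hold along each convergent subsequence.

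Several ingredients are not new. The rate function and the single-variable objective are due to XJF. Our Lemmas 1 and 3 adapt the arguments for their Lemmas 1 and 7, and comparison with a rounded optimum is the opening step of their Lemma 9. Tilting followed by normal approximation goes back to Cramér and to Bahadur and Ranga Rao (1960). For its Berry–Esseen form, see Polyanskiy, Poor, and Verdú (2010, Lemma 47), Fan, Grama, and Liu (2015), and Nakiboğlu (2019). Locating near-minimizers through linear or quadratic growth is standard in optimization (Burke and Ferris 1993; Bonnans and Shapiro 2000).

Section 2 sets up the problem and estimates the probability of false selection. Section 3 treats the limiting optimization problem, Section 4 proves the theorem, and Section 5 concludes. The Appendix explains a convention in the assumptions and is not needed for the proof.

## 2. Problem Formulation & Probability Bounds

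Let $(J_{1j},\dots,J_{kj})$, $j\ge1$, be i.i.d. copies of a vector $(J_1,\dots,J_k)$ whose coordinates may be dependent. Write $\mu_i=EJ_i$ and $\Omega=\{2,\dots,k\}$, and suppose that $\mu_1>\mu_i$ for all $i\in\Omega$. Let $\bar J_i(m)$ be the average of $J_{i1},\dots,J_{im}$.

Let $\mathcal P$ be the set of probability vectors in $\mathbb R^k$ with positive entries. An *allocation* of the budget $n$ is a vector $\mathbf p\in\mathcal P$ for which every $np_i$ is an integer. Its probability of false selection is

$$P_{\mathbf p}(FS)=P\Big(\bar J_1(np_1)\le\max_{i\in\Omega}\bar J_i(np_i)\Big).\tag{1}$$

We write $\tilde{\mathbf p}(n)$ for any allocation minimizing (1).

### 2.1 Notation and Assumptions

For $i\in\Omega$, let $\Lambda_i(u,v)=\log Ee^{uJ_1+vJ_i}$, and let $\mathcal D_i$ be the convex set on which it is finite. On the interior $\mathcal D_i^o$, the function $\Lambda_i$ is smooth. Its derivatives at $(u,v)$ are the cumulants of $(J_1,J_i)$ under the tilted law with density proportional to $e^{uJ_1+vJ_i}$.

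For positive integers $a,b$, put $x=b/a$ and

$$S=a\big(\bar J_i(b)-\bar J_1(a)\big),\qquad \pi_i(a,b)=P(S\ge0).$$

Grouping the terms of $S$ by replication gives $\log Ee^{\lambda S}=aL_i(\lambda,x)$, where

$$L_i(\lambda,x)=\begin{cases}x\Lambda_i(-\lambda,\lambda/x)+(1-x)\Lambda_i(-\lambda,0),&0<x\le1,\\[2pt] \Lambda_i(-\lambda,\lambda/x)+(x-1)\Lambda_i(0,\lambda/x),&x\ge1.\end{cases}\tag{2}$$

The *domain* of $L_i(\cdot,x)$ is the set of $\lambda$ for which the values of $\Lambda_i$ in the applicable line are finite. At $x=1$ both lines apply. This convention is implicit in XJF, and the Appendix shows that their result is false without it.

The next two assumptions are those of XJF, written in terms of the ratio $x$. They are in force throughout.

**Assumption 1.** *For each $i\in\Omega$:*

*(i) $(0,0)\in\mathcal D_i^o$;*

*(ii) there are $\gamma_i,\beta_i>0$ with $(-\gamma_i,0),(0,\beta_i)\in\mathcal D_i^o$, $\partial_u\Lambda_i(-\gamma_i,0)=\mu_i$, and $\partial_v\Lambda_i(0,\beta_i)=\mu_1$;*

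*(iii) $J_1-J_i$ is not almost surely constant.*

**Assumption 2.** *For each $i\in\Omega$ and $x>0$, the derivative $\partial_\lambda L_i(\cdot,x)$ has a zero $\lambda_i(x)$ in the interior of the domain of $L_i(\cdot,x)$.*

By Assumption 1(ii), tilting can move the mean of $J_1$ to $\mu_i$ and the mean of $J_i$ to $\mu_1$. Hence neither variable is constant, and

$$P(J_1<\mu_i)>0,\qquad P(J_i>\mu_1)>0.\tag{3}$$

Define the pairwise and overall rate functions by

$$R_i(x)=-L_i(\lambda_i(x),x),\qquad R(\mathbf p)=p_1\min_{i\in\Omega}R_i(p_i/p_1).$$

The asymptotic optimization problem is to maximize $R$ over $\mathcal P$.

**Lemma 1.** *The zero $\lambda_i(x)$ is unique. At this zero, $\partial_\lambda^2L_i>0$ and the arguments of $\Lambda_i$ in (2) lie in $\mathcal D_i^o$. The functions $\lambda_i$ and $R_i$ are positive, and are smooth on each of $(0,1]$ and $[1,\infty)$. In particular, $R$ is positive and locally Lipschitz on $\mathcal P$.*

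**Proof:** Let $\lambda$ be interior to the domain. Each argument of $\Lambda_i$ in (2) then has the form $t\theta$ with $0\le t<1$ and $\theta\in\mathcal D_i$. It lies in $\mathcal D_i^o$ by convexity and Assumption 1(i).

The derivative $\partial_\lambda^2L_i$ is a nonnegative combination of tilted variances. It gives positive weight to a variance of $J_1$, $J_i-J_1$, or $J_i$, according as $x<1$, $x=1$, or $x>1$, so it is positive. Since $L_i(0,x)=0$ and $\partial_\lambda L_i(0,x)=\mu_i-\mu_1<0$, the zero is unique and $\lambda_i(x),R_i(x)>0$. Smoothness follows from the implicit function theorem, applied to each line of (2). □

### 2.2 Bounding the Probability of False Selection

We write $f\asymp g$ when $f/g$ stays between two positive constants. We use the Berry–Esseen inequality in the following form (Feller 1971, Section XVI.5). Suppose $T=\sum_j\xi_j$ is a finite sum of independent variables, with $ET=0$ and $\operatorname{Var}T=\sigma^2>0$. Let $Z$ be standard normal. Then for an absolute constant $C_0$ and every interval $I$,

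$$|P(T\in I)-P(\sigma Z\in I)|\le C_0\,\sigma^{-3}\sum_jE|\xi_j-E\xi_j|^3.$$

**Lemma 2.** *Uniformly over allocations in any compact subset of $\mathcal P$, for all large $n$,*

$$P_{\mathbf p}(FS)\asymp n^{-1/2}e^{-nR(\mathbf p)}.$$

**Proof:** The probability (1) lies between $\max_i\pi_i(np_1,np_i)$ and $k-1$ times this maximum. So it suffices to show that $\pi_i(a,b)\asymp a^{-1/2}e^{-aR_i(x)}$ for large $a$, uniformly for $x=b/a$ in a compact subset of $(0,\infty)$.

Let $T=\lambda_i(x)S$, and define the probability measure $Q$ by $dQ=e^{T+aR_i(x)}dP$. Then

$$e^{aR_i(x)}\pi_i(a,b)=E_Q\big[e^{-T};\,T\ge0\big]=\int_0^\infty e^{-t}\,Q(0\le T\le t)\,dt.\tag{4}$$

Under $Q$, the variable $T$ has mean zero by the choice of $\lambda_i(x)$. By Lemma 1, its variance is

$$\sigma^2=a\,\lambda_i(x)^2\,\partial_\lambda^2L_i(\lambda_i(x),x)\asymp a.$$

It is a sum of $\max(a,b)=O(a)$ independent terms $\theta\cdot(J_{1j},J_{ij})$. In each term, $\theta$ is one of the arguments of $\Lambda_i$ in (2), and the pair is tilted by $\theta$. By Lemma 1, these $\theta$ stay in a compact subset of $\mathcal D_i^o$, so the terms have bounded third absolute moments. Berry–Esseen therefore gives a constant $B$ such that

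$$\big|Q(0\le T\le t)-P(0\le Z\le t/\sigma)\big|\le B/\sigma\qquad\text{for all }t\ge0.$$

For the upper bound, $Q(0\le T\le t)\le(t+B)/\sigma$, so (4) is at most $(1+B)/\sigma$.

For the lower bound, let $t_0=3(B+1)$ and recall that $P(0\le Z\le s)\ge s/3$ for $0\le s\le1$. Once $\sigma\ge t_0$, we get $Q(0\le T\le t_0)\ge1/\sigma$, so (4) is at least $e^{-t_0}/\sigma$. □

The next lemma will keep optimal allocations away from the boundary of $\mathcal P$.

**Lemma 3.** *If $a/b\to0$ or $b/a\to0$, then $\log\pi_i(a,b)=o(a+b)$. Moreover, $R_i(0+)=0$.*

**Proof:** Suppose $a/b\to0$. By (3), there are $c<\mu_i$ and $M<\infty$ with $\rho=P(J_1\le c,\ J_i\ge-M)>0$. Requiring this event in each of the first $a$ replications gives

$$\pi_i(a,b)\ge\rho^a\,P\Big(\frac1b\Big(-Ma+\sum_{a<j\le b}J_{ij}\Big)\ge c\Big).$$

The last probability tends to one by the law of large numbers, and $\rho^a=e^{-o(b)}$. If $b/a\to0$, apply the same argument to $(-J_i,-J_1)$ in place of $(J_1,J_i)$.

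Finally, the quantity in (4) is at most one, so $0<R_i(b/a)\le-a^{-1}\log\pi_i(a,b)$. Thus $R_i(x)\to0$ as $x\to0$ through the rationals, and continuity gives $R_i(0+)=0$. □

## 3. The Asymptotic Optimization Problem

### 3.1 Reduction to a Single Variable, with an Error Bound

For $z>0$, let $R_i^{-1}(z)=\inf\{x>0:R_i(x)=z\}$, with $\inf\emptyset=\infty$. The function $R_i$ is continuous and $R_i(0+)=0$. Hence $R_i^{-1}(z)$ is the least $x$ with $R_i(x)\ge z$, and is infinite if there is no such $x$. Consequently $R_i^{-1}$ is increasing, and $R_i(R_i^{-1}(z))=z$ wherever it is finite. The single-variable objective of XJF is

$$F(z)=\frac{1+\sum_{i\in\Omega}R_i^{-1}(z)}{z}.\tag{5}$$

It is finite below $R^b=\min_i\sup_xR_i(x)$ and infinite above $R^b$.

With each $\mathbf p\in\mathcal P$ we associate its *ratios* $x_i=p_i/p_1$ and its *level* $z=\min_{i\in\Omega}R_i(x_i)$. The following lemma is the key step.

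**Lemma 4.** *Let $\mathbf p^*$ maximize $R$ over $\mathcal P$, with ratios $x_i^*$ and level $z^*$. Then $z^*$ minimizes $F$, and $x_i^*=R_i^{-1}(z^*)$ for all $i\in\Omega$. For any $\mathbf p\in\mathcal P$ with ratios $x_i$ and level $z$, put $\varepsilon=1/R(\mathbf p)-1/R(\mathbf p^*)$. Then*

$$0\le F(z)-F(z^*)\le\varepsilon,\tag{6}$$

$$\sum_{i\in\Omega}|x_i-x_i^*|\le z\varepsilon+F(z^*)\,|z-z^*|.\tag{7}$$

**Proof:** Since $R(\mathbf p)=z/(1+\sum_ix_i)$, we have the identity

$$\frac1{R(\mathbf p)}=F(z)+\frac1z\sum_{i\in\Omega}\big(x_i-R_i^{-1}(z)\big).\tag{8}$$

Every term of the sum is nonnegative, because $R_i(x_i)\ge z$.

Each finite value $F(w)$ is a value of $1/R$, attained at the vector with ratios $R_i^{-1}(w)$. Thus $F\ge1/R(\mathbf p^*)$ everywhere. Applying (8) at $\mathbf p^*$ now forces $F(z^*)=1/R(\mathbf p^*)$ and $x_i^*=R_i^{-1}(z^*)$. This proves the first assertion, and (6) follows from (8).

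For (7), note that the differences $R_i^{-1}(z)-R_i^{-1}(z^*)$ all have the sign of $z-z^*$. Therefore

$$\sum_i\big|R_i^{-1}(z)-x_i^*\big|=\big|zF(z)-z^*F(z^*)\big|\le z\big(F(z)-F(z^*)\big)+F(z^*)|z-z^*|.$$

On the other hand, (8) gives

$$\sum_i\big|x_i-R_i^{-1}(z)\big|=z\varepsilon-z\big(F(z)-F(z^*)\big).$$

Adding the last two displays yields (7). □

### 3.2 Growth of $F$ near Its Minimum

By (7), only $|z-z^*|$ remains to be controlled. By (6), this depends on how fast $F$ grows away from $z^*$. XJF express their hypothesis through the definition below.

Let $\mathcal S_1=\{R_i(1):i\in\Omega\}$, and let $\mathcal S_2$ be the set of discontinuities of $F$ in $(0,R^b)$. (XJF first introduce these sets on a truncated interval, for a numerical procedure. Their definition concerns the full problem, including the endpoint $R^b$, so we do not truncate.) We write $F'(z^*\pm)$ for the one-sided derivatives, which may be infinite.

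**Definition 1.** *The minimizer $z^*$ is **Zero Fit** in each of these cases:*

*(1) $z^*\in(0,R^b)\setminus\mathcal S_1$ and $F'(z^*)=0$;*

*(2) $z^*\in\mathcal S_1\setminus(\mathcal S_2\cup\{R^b\})$ and at least one of $F'(z^*-)$, $F'(z^*+)$ is zero;*

*(3) $z^*\in\mathcal S_1\cap(\mathcal S_2\cup\{R^b\})$ and $F'(z^*-)=0$.*

**Lemma 5.** *Let $z^*$ be as in Lemma 4. There is $c>0$ such that*

$$F(z)-F(z^*)\ge c\,|z-z^*|^m\qquad\text{for all $z$ near }z^*,\tag{9}$$

*with $m=1$ if $z^*$ is not Zero Fit, and with $m=2$ if $z^*$ is Zero Fit and $F''(z^*\pm)\ne0$. The last condition is needed only on a side where the first derivative vanishes.*

**Proof:** Fix a side of $z^*$. If the increasing function $R_i^{-1}$ is discontinuous from that side, its difference quotient at $z^*$ tends to $+\infty$. Otherwise, since $R_i(R_i^{-1}(z))=z$, the quotient tends to $1/R_i'(x_i^*\pm)\in(0,\infty]$. By (5), the slope $F'(z^*\pm)$ therefore exists in $(-\infty,\infty]$.

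If this slope is finite, then every $R_i^{-1}$ is continuous from that side and every $R_i'(x_i^*\pm)$ is positive. By Lemma 1 and the inverse function theorem, $F$ is then smooth up to $z^*$ on that side.

Minimality gives $F'(z^*-)\le0\le F'(z^*+)$, so the left slope is always finite. On a side with nonzero slope, (9) holds with $m=1$, and hence also with $m=2$. On a side with zero slope, a nonzero second derivative must be positive, and Taylor's theorem gives (9) with $m=2$.

It remains to check that a zero slope makes $z^*$ Zero Fit.

- Suppose $z^*\notin\mathcal S_1$. Then no $x_i^*$ equals $1$, so $R_i'(x_i^*+)=R_i'(x_i^*-)>0$. Each $R_i$ thus exceeds $z^*$ immediately to the right of $x_i^*$. It follows that $z^*<R^b$ and that each $R_i^{-1}$ is right continuous at $z^*$. The two slopes of $F$ therefore agree, and case (1) holds.

- If $z^*\in\mathcal S_1\setminus(\mathcal S_2\cup\{R^b\})$, a zero slope is exactly case (2).

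- If $z^*\in\mathcal S_1\cap(\mathcal S_2\cup\{R^b\})$, then $F$ jumps at $z^*$, possibly to $\infty$. The jump is on the right, because the left slope is finite. So the zero slope is the left one, and case (3) holds. □

## 4. Asymptotic Analysis

The following result contains Theorems 5 and 6 of XJF, where uniqueness of the maximizer of $R$ is tacitly assumed.

**Theorem 1.** *Under Assumptions 1 and 2, let $n\to\infty$ along any subsequence on which $\tilde{\mathbf p}(n)$ converges. Its limit $\mathbf p^*$ belongs to $\mathcal P$ and maximizes $R$, and the level $z^*$ of $\mathbf p^*$ minimizes $F$. Along this subsequence, for $1\le i\le k$:*

*(i) if $z^*$ is not Zero Fit, then $\tilde p_i(n)-p_i^*=O(1/n)$;*

*(ii) if $z^*$ is Zero Fit and $F''(z^*\pm)\ne0$, then $\tilde p_i(n)-p_i^*=O(1/\sqrt n)$.*

*If $R$ has a unique maximizer, then $\tilde{\mathbf p}(n)$ converges to it, and (i) and (ii) hold along the full sequence.*

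**Proof:** Fix $\mathbf q\in\mathcal P$ and round it to an allocation $\mathbf q(n)=\mathbf q+O(1/n)$. Optimality of $\tilde{\mathbf p}(n)$, Lemma 2, and the Lipschitz property of $R$ give

$$P_{\tilde{\mathbf p}(n)}(FS)\le P_{\mathbf q(n)}(FS)=O\big(n^{-1/2}e^{-nR(\mathbf q)}\big).\tag{10}$$

If $\mathbf p^*$ had a zero entry, then for some $i\in\Omega$ exactly one of $p_1^*,p_i^*$ would vanish. Lemma 3 would give $P_{\tilde{\mathbf p}(n)}(FS)\ge e^{-o(n)}$, contradicting (10) because $R(\mathbf q)>0$. Hence $\mathbf p^*\in\mathcal P$.

Lemma 2 now applies to the left side of (10) as well. The factors $n^{-1/2}$ cancel, and taking logarithms gives

$$R(\tilde{\mathbf p}(n))\ge R(\mathbf q)-O(1/n).$$

Letting $n\to\infty$ shows that $\mathbf p^*$ maximizes $R$, so $z^*$ minimizes $F$ by Lemma 4. Choosing $\mathbf q=\mathbf p^*$ shows that

$$0\le\frac1{R(\tilde{\mathbf p}(n))}-\frac1{R(\mathbf p^*)}=O(1/n).$$

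Let $x_i(n)$ and $z_n$ be the ratios and the level of $\tilde{\mathbf p}(n)$. By continuity, $z_n\to z^*$. Take $m=1$ in case (i) and $m=2$ in case (ii). Then (9) and (6) give

$$c\,|z_n-z^*|^m\le F(z_n)-F(z^*)=O(1/n).$$

By (7), $x_i(n)-x_i^*=O(n^{-1/m})$ for every $i\in\Omega$. Since $p_1=1/(1+\sum_ix_i)$ and $p_i=p_1x_i$ are smooth functions of the ratios, (i) and (ii) follow.

The final assertion follows from compactness of the closed simplex. □

## 5. Conclusions

Under Assumptions 1 and 2, the convergence rates of XJF follow from two facts. First, the probability of false selection is $n^{-1/2}e^{-nR(\mathbf p)}$ up to constant factors, so an exactly optimal allocation loses only $O(1/n)$ in the exponent. Second, identity (8) splits the corresponding increase in $1/R$ into nonnegative parts, each of which must then be $O(1/n)$. The two rates correspond to linear and quadratic growth of $F$ at its minimum. Neither fact depends on whether the outputs are lattice or on how many limiting ratios equal one, which is why those hypotheses can be dropped.

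## Appendix

**The domain convention at $x=1$.** XJF use continuity of $R_i$ in the proof of their Theorem 2, and finiteness of the log-moment generating function at neighboring allocations in the proof of their Lemma 8. Our convention for (2) supplies both. Suppose instead that the terms with coefficient zero were discarded at $x=1$ even when infinite. We show that $\tilde{\mathbf p}(n)$ could then fail to converge to the unique maximizer of $R$.

Take $k=2$, $J_2=X$, and $J_1=X+Y$. Here $X$ has density $e^{-|t|}/2$, and $Y$ is an independent normal variable with mean $30$ and variance $1$. Then

$$\Lambda_2(u,v)=30u+u^2/2-\log\big(1-(u+v)^2\big),\qquad|u+v|<1.$$

Assumption 1 holds, and $J_1$, $J_2$, and $J_1-J_2$ are non-lattice.

For $x\ne1$, the function $L_2(\cdot,x)$ tends to infinity at both ends of its domain, so it has an interior critical point. On that domain $\lambda<\max(1,x)$ and $L_2\ge-30\lambda$, which gives $R(\mathbf p)\le30$. For $x=1$, discarding terms leaves $-30\lambda+\lambda^2/2$, which gives $R(1/2,1/2)=225$. So the weakened Assumption 2 holds, and $(1/2,1/2)$ is the unique maximizer.

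Now let $n$ be odd and consider allocations tending to $(1/2,1/2)$. The larger sample has size $N\sim n/2$, and its last replication is unpaired. That replication contributes a term $\pm X/N$ to $\bar J_2-\bar J_1$. The remainder is independent of this term and tends to $-30$ in probability. Hence

$$P(FS)\ge(1-o(1))\,P(X\ge31N)=e^{-15.5n+o(n)}.$$

However, $L_2(0.9,1/2)<-24.9$. By Chernoff's bound, allocations near $(2/3,1/3)$ have $P(FS)\le e^{-16n}$. Thus $\tilde{\mathbf p}(n)$ does not converge to $(1/2,1/2)$.

## References

Bahadur, R.R., R. Ranga Rao. 1960. On deviations of the sample mean. *Annals of Mathematical Statistics* **31** 1015–1027.

Bonnans, J.F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

Burke, J.V., M.C. Ferris. 1993. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization* **31** 1340–1359.

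Chaganty, N.R., J. Sethuraman. 1993. Strong large deviation and local limit theorems. *Annals of Probability* **21** 1671–1690.

Fan, X., I. Grama, Q. Liu. 2015. Sharp large deviation results for sums of independent random variables. *Science China Mathematics* **58**. arXiv:1206.2592.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. John Wiley & Sons, New York.

Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference*. 577–585.

Li, Z., Y. Wan. 2026. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Nakiboğlu, B. 2019. A simple derivation of the refined sphere packing bound under certain symmetry hypotheses. arXiv:1904.12780.

Polyanskiy, Y., H.V. Poor, S. Verdú. 2010. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* **56** 2307–2359.

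Shi, X., Y. Peng, B. Tuffin. 2024. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

Xiong, X., S. Juneja, M.C. Fu. n.d. Asymptotically optimal simulation allocation under dependent sampling. Manuscript, University of Maryland and Tata Institute of Fundamental Research.
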